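# Completeness has no Borel characterization in additive instrumental models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $X=\nu(Z)+\varepsilon$, with an independent error and an absolutely continuous index of full support, $X$ is bounded complete for $Z$ exactly when the characteristic function of $\varepsilon$ has no real zero. I show that completeness admits no comparable criterion. For every absolutely continuous law of the index, the error densities for which $X$ is complete form a complete coanalytic, hence non-Borel, subset of $L^1$. This remains true if the functions to be identified are restricted by an unbounded envelope, however slowly it grows. The densities that generate a complete location family do not form a Borel set either. One consequence is that no Borel test separates complete from incomplete models, even with an infinite sample. These results concern completeness for integrable functions; for $p>1$, $L^p$-completeness is a Borel property.

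## 1 Introduction

A real random variable $X$ is complete for a random element $Z$ if every measurable $h$ with $E|h(X)|<\infty$ satisfies
$$E[h(X)\mid Z]=0\ \text{a.s.}\quad\Longrightarrow\quad h(X)=0\ \text{a.s.}\tag{1.1}$$
Bounded completeness, $P$-completeness and $L^p$-completeness require (1.1) only for those integrable $h$ that are respectively bounded, polynomially bounded, or in $L^p(P^X)$. Such conditions deliver identification in nonparametric instrumental regression (Newey and Powell, 2003) and in measurement error models (Hu and Schennach, 2008).

Much work has gone into translating (1.1) into conditions on distributions. For location families, bounded completeness is equivalent to the absence of real zeros of the characteristic function (Ghosh and Singh, 1966). For completeness, Mattner (1992, 1993) gives sufficient conditions and necessary ones, which do not meet. D'Haultfœuille (2011) builds on these results to obtain bounded completeness, $P$-completeness and completeness under an additive first stage, and remarks that a full characterization of the last property seems difficult. Andrews (2017) and Hu and Shiu (2018) provide sufficient conditions outside the additive model.

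This paper shows that the characterization does not exist, in a precise sense. Conditions on moments, tails, smoothness or zeros of transforms define Borel, or at worst analytic, sets of densities, and so do their countable combinations. The set of error densities that yield completeness is not analytic. The same construction locates the point where characterization stops being possible. If the index has full support, and the index and the error have a finite moment of order $k\ge0$, the zero-free criterion is valid for functions of order $|x|^k$. For any envelope of strictly larger order, no Borel criterion is valid.

There are two consequences for instrumental regression. First, the trade-off between moments of the error and growth of the structural function cannot be improved. Second, completeness cannot be decided from data even when the model is known to be additive and the sample is infinite. This differs from the result of Canay, Santos and Shaikh (2013), which rests on approximating complete distributions by incomplete ones and also covers $L^2$-completeness. In the present model, an infinite sample does decide $L^2$-completeness.

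Several ideas are borrowed. Reading a non-Borel theorem as the impossibility of a characterization follows the work of Solovay and Kaufman on sets of uniqueness (see Kechris and Louveau, 1987). Completeness is a weak\* density property, and well-founded trees are an established tool for weak\* closures of general subspaces (Humphreys and Simpson, 1996; see the survey of Ostrovskii, 2002). Weights that dominate their own convolution square are standard (Chover, Ney and Wainger, 1973). Repairing a convolution equation with values placed farther and farther away is the device behind the counterexample of Grzywny and Kwaśnicki (2023) to Liouville's theorem for Lévy operators. What is new, to my knowledge, is the encoding of an arbitrary tree in one probability law, which determines both the convolution equation and the integrability requirement, together with the proof of completeness for every well-founded tree.

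Section two states the main results and section three applies them to instrumental regression. Section four concludes. All proofs are in section five.

## 2 Main results

Consider the model
$$X=V+\varepsilon,\qquad V=\nu(Z),\tag{2.1}$$
where $X$ is real and $\varepsilon$ has density $f$ and characteristic function $\psi$. This is the model of D'Haultfœuille (2011) with the identity link and no covariates, so any characterization in his framework would give one here. I keep the numbering of his assumptions.

**A1.** $\varepsilon$ is independent of $Z$.

**A2.** The law of $V$ is absolutely continuous and its support is $\mathbb R$.

**A2′.** The law of $V$ is absolutely continuous.

**A3.** $f$ is continuous.

**A4.** $\psi$ has no real zero and is $C^\infty$ outside a finite set.

**A5.** All moments of $\varepsilon$ are finite.

**A6.** Either $f$ is Gaussian, or there are $C$ and $r$ such that $f(x+y)\le C(1+x^2)^r f(y)$ for all $x,y$.

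Under A1–A4, his Theorem 2.1 gives bounded completeness. It gives $P$-completeness if A5 is added, and completeness if A6 is added. The smoothness part of A4 matters only for the last statement: it is not used for the first, and it follows from A5 in the second.

Let $\mathcal D$ be the Polish space of probability densities with the $L^1$ distance. A subset of a Polish space is *analytic* if it is the projection of a Borel set, and *coanalytic* if its complement is analytic. Thus analytic conditions include all Borel conditions, as well as those of the form "there is an auxiliary object, in some Polish space, such that a Borel condition holds". A coanalytic set is *complete coanalytic* if every coanalytic subset of the Cantor space is its preimage under a continuous map. Such a set is not analytic.

The reference example is as follows. For $n\ge1$, let $\pi(n)$ be the exponent of $2$ in $n$, so that $0\le\pi(n)<n$. A *chain* is an infinite sequence $n_0,n_1,\dots$ of positive integers with $\pi(n_j)=n_{j-1}$ for all $j\geq1$. A set $S\subset\{1,2,\dots\}$ is *well-founded* if it contains no chain. In the product topology, the collection $\mathrm{WF}$ of well-founded sets is complete coanalytic.[^1]

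[^1]: Code the empty sequence by $0$, and the extension by $i\geq 0$ of a sequence with code $t$ by $2^t(2i+1)$. This is a bijection between finite sequences and nonnegative integers, under which $\pi$ deletes the last term. The claim is then the classical theorem that the trees without an infinite branch form a complete coanalytic set (Kechris, 1995, Theorem 27.1).

Finally, an *envelope* is a nondecreasing unbounded function $\Phi:[0,\infty)\to[1,\infty)$. I say that $X$ is *$\Phi$-complete* for $Z$ if (1.1) holds for all integrable $h$ such that $|h(x)|/\Phi(|x|)$ is bounded.

**Theorem 2.1** *Let $\Phi$ be an envelope and $\delta\in(0,1)$. There are symmetric integer-valued variables $N_S$, indexed by $S\subset\{1,2,\dots\}$, whose laws depend continuously on $S$ in total variation, with the following properties. Each $N_S$ has a positive characteristic function, $P(N_S=0)\ge1-\delta$, and $E|N_S|^k<\infty$ for every $k\geq0$ such that $x^k=o(\Phi(x))$.*

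*Moreover, let $(X_0,Z)$ be independent of $N_S$. Suppose that $X_0$ has a positive density, is complete for $Z$, and satisfies $E\Phi(|X_0|)<\infty$. Then*

*1) if $S$ is well-founded, $X_0+N_S$ is complete for $Z$;*

*2) otherwise, $X_0+N_S$ is not $\Phi$-complete for $Z$.*

The idea of the proof is to reduce (1.1) to the equation
$$h(x)+c\sum_{a\ge1}w(a)h(x+a)=0,\qquad x\in\mathbb Z,$$
with $c$ small. Start from a weight $W$ with $W*W\le16W$. When $w=W$, summing the absolute values against $W$ shows that $h=0$. The weight $W$ has one peak for each $n\ge1$, and $w$ is obtained by cutting a notch in the $n$-th peak whenever $n\in S$. A solution may now be large inside the notches and still be integrable. The notches are shaped so that large values in notch $t$ can be sustained only by the notches $n$ with $\pi(n)=t$. A nonzero solution exists exactly when this can go on forever.

Given the law of $V$, let $\mathcal C$, $\mathcal C_P$ and $\mathcal C_\Phi$ be the sets of $f\in\mathcal D$ for which $X$ is complete, $P$-complete and $\Phi$-complete. A *$\Phi$-criterion* on a class $\mathcal E\subset\mathcal D$ is an analytic set $\mathcal B\subset\mathcal D$ such that
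$$\mathcal C\cap\mathcal E\subset\mathcal B\cap\mathcal E\subset\mathcal C_\Phi .$$
This asks for less than a characterization. The condition need only be necessary for completeness and sufficient for $\Phi$-completeness.

**Theorem 2.2** *Suppose that (2.1), A1 and A2′ hold, with the law of $V$ fixed. Let $\Phi$ be an envelope.*

*1) $\mathcal C$, $\mathcal C_P$ and $\mathcal C_\Phi$ are complete coanalytic.*

*2) Let $k\ge0$ be such that $E|V|^k<\infty$ and $x^k=o(\Phi(x))$. There is no $\Phi$-criterion on the class of symmetric $C^\infty$ densities that satisfy A6, $\psi>0$ and $E|\varepsilon|^k<\infty$.*

*3) Suppose that $E|V|^k<\infty$ and $x^k=o(\Phi(x))$ for all $k\geq0$. There is no $\Phi$-criterion on the class of symmetric $C^\infty$ densities that satisfy A4 and A5.*

*4) The set of $f\in\mathcal D$ for which the location family $(f(\cdot-\theta))_{\theta\in\mathbb R}$ is complete is not analytic.*

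Each of the three statements of D'Haultfœuille thus meets a limit.

- By part 2 with $k=0$, the absence of zeros of $\psi$ does not give $\Phi$-completeness for any envelope.
- By part 2 with $\Phi(x)=(1+x)^{k+1}$, the absence of zeros and a fixed number of moments do not give $P$-completeness. Since these examples satisfy A6, the $C^\infty$ condition in A4 cannot be weakened to $C^k$ either.
- By part 3, when $V$ has all moments, A6 cannot be replaced by an analytic condition that is necessary and sufficient, even under A1–A5.

The densities in part 2 are not claimed to satisfy the smoothness part of A4.

The next proposition shows that the restrictions in Theorem 2.2 are needed. Its first part is the classical theorem of Wiener and Beurling, and its second part is a routine duality argument.

**Proposition 2.3** *Suppose that (2.1) and A1 hold, with the law of $V$ fixed.*

*1) Assume A2 and $E|V|^k+E|\varepsilon|^k<\infty$ for some $k\ge0$. Then (1.1) holds for all $h$ with $|h(x)|/(1+|x|)^k$ bounded if and only if $\psi$ has no real zero.*

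*2) For $1<p\le\infty$, the set of $f$ for which $X$ is $L^p$-complete is a countable intersection of open sets.*

In particular, "$L^p$-complete for all $p>1$" is a Borel condition implied by completeness. It follows that the classes in parts 2 and 3 of Theorem 2.2 contain densities for which $X$ is $L^p$-complete for every $p>1$ but not $\Phi$-complete.

One might hope that the difficulty disappears when the error law is known. It does not, because the marginal law of the instrument determines which functions are integrable.

**Proposition 2.4** *There is an error density satisfying A3–A5 such that, under (2.1) and A1, the positive $C^\infty$ densities of $V$ for which $X$ is complete for $Z$ do not form an analytic subset of $\mathcal D$.*

In this proposition the conditional law of $X$ given $V$ never changes, and neither do the null sets of $V$.

## 3 Implications for the nonparametric instrumental regression

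Consider the system
$$Y=\varphi(X)+\eta,\qquad E[\eta\mid Z]=0,\qquad X=\nu(Z)+\varepsilon,\tag{3.1}$$
with $E|\varphi(X)|<\infty$. The function $\varphi$ is identified in a given class if, up to null sets, it is the only member of that class that solves $E[Y-\varphi(X)\mid Z]=0$.

**Proposition 3.1** *Suppose that (3.1), A1 and A2 hold, with the law of $V$ fixed and $E|V|^k<\infty$ for some $k\ge0$. Consider error densities with $E|\varepsilon|^k<\infty$ and $\psi>0$.*

*1) If $\varphi$ is known to be bounded by a multiple of $(1+|x|)^k$, it is identified for all of them.*

*2) Let $\Phi$ be an envelope with $x^k=o(\Phi(x))$. If $\varphi$ is only known to be integrable and bounded by a multiple of $\Phi(|x|)$, it is not identified for some of them. Those for which it is identified do not form a Borel set.*

For example, finite first moments and a positive characteristic function identify structural functions of linear growth. They do not suffice for growth of order $|x|\log\log|x|$.

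Now suppose that $\nu$ and the law of $V$ are known, and that an entire infinite i.i.d. sample $(X_i,V_i)_{i\ge1}$ is observed. A *test* is a Borel function $\tau$ of this sample with values in $[0,1]$.

**Proposition 3.2** *Suppose that (2.1), A1 and A2′ hold.*

*1) For no envelope $\Phi$ and no level $\alpha$ is there a test with $E_f\tau\le\alpha$ for all $f\notin\mathcal C_\Phi$ and $E_f\tau>\alpha$ for all $f\in\mathcal C$.*

*2) For $1<p\le\infty$, there is a test that almost surely equals one if $X$ is $L^p$-complete and zero otherwise.*

The infinite sample reveals $f$ exactly, so the obstacle in part 1 is not sampling error.

## 4 Conclusion

In the additive model with full support and $k$ finite moments, the zeros of the characteristic function settle identification up to growth of order $|x|^k$. For any envelope of strictly larger order, no Borel condition on the error density can settle it. An exact criterion must therefore restrict the error laws further, or replace integrability by a stronger requirement such as square integrability. The errors constructed here have rare, isolated peaks in their tails. I do not know whether completeness is a Borel property among unimodal densities.

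## 5 Proofs

### 5.1 Theorem 2.1

Until the last step, functions are defined on $\mathbb Z$, intervals are intervals of integers, and $\|\cdot\|$ is the $\ell^1$ norm.

**Parameters.** Put $c=\min(\delta/2,1/64)$. The set $K=\{k\ge0:x^k=o(\Phi(x))\}$ is an interval containing $0$. Choose a nondecreasing sequence $(k_n)$ in $K$ such that each $k\in K$ satisfies $k\le k_n$ for large $n$.

Set $R_{-1}=R_0=B_0=1$, and write $q_n=2^{-1/R_{n-1}}$ for $n\ge0$. Given $R_{n-1}$ and $B_{n-1}$, define, for a multiple $a_n$ of $4$ to be chosen,
$$m_n=\frac{2^{-n-1}a_n^{-k_n}}{(R_{n-1}+1)B_{n-1}},\qquad B_n=\frac{4B_{n-1}}{c\,m_n}.$$
As a function of $a_n$, $B_n$ is a constant times $a_n^{k_n}$. We can therefore take $a_n$ so large that
$$a_n\ge8R_{n-1},\qquad B_n\le\Phi(a_n/8),\qquad 2B_nq_n^{a_n/4}\le2^{-n-R_{n-1}}.\tag{5.1}$$
Then choose an integer $R_n\ge4a_n$ with $B_n2^{-R_n/(8a_n)}\le2^{-n}$. Note that $B_n\ge2B_{n-1}$ and $m_{n+1}\le1/B_n\le m_n$.

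**The weight.** The intervals $I_n=[a_n,a_n+R_{n-1}]\subset[a_n,2a_n]$ are disjoint. Define
$$\beta=\sum_{n\ge1}m_n1_{I_n},\qquad W=\sum_{i\ge1}i^{-2}\beta^{*i}.$$
Then $\|\beta\|\le1/2$, $\|W\|\le1$, and $W\ge m_n$ on $I_n$. Since $\sum_{0<j<i}j^{-2}(i-j)^{-2}\le16\,i^{-2}$,
$$c\,W*W\le W/4.\tag{5.2}$$
For $k\in K$, the definition of $m_n$ gives $\sum_x x^k\beta(x)<\infty$. Also $\sum_x x^k\beta^{*i}(x)\le i^{k+1}2^{1-i}\sum_x x^k\beta(x)$. Hence $\sum_x x^kW(x)<\infty$.

Let $W_n$ be defined like $W$ from $\beta_n=\sum_{u\le n}m_u1_{I_u}$, with $W_0=0$. Then $W=W_n$ below $a_{n+1}$. The inequality $\beta^{*i}-\beta_n^{*i}\le i(\beta-\beta_n)*\beta^{*(i-1)}$ gives
$$0\le W-W_n\le2m_{n+1},\qquad\|W-W_n\|\le2\|\beta-\beta_n\|\le2^{-n}/B_n .$$
For $n\geq1$, $\beta_n$ vanishes beyond $2a_n$, so $\sum_{x\ge y}W_n(x)\le2\cdot2^{-y/(2a_n)}$. In particular $W_{n-1}(x)\le2q_n^x$. Together with (5.1) and the choice of $R_n$, these bounds yield, for $n\ge1$,
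$$W(x)\le2^{-n-R_{n-1}}/B_n\le2^{-R_{n-1}}m_n\qquad(a_n/2\le x<a_n),\tag{5.3}$$
$$W(x)\le3m_n\qquad(x\ge a_n/2),\tag{5.4}$$
$$\sum_{x>R_n/4}W(x)\le3\cdot2^{-n}/B_n.\tag{5.5}$$

**The notches.** Let $H_n=[a_n,a_n+R_{\pi(n)}]\subset I_n$. Define $w=w_S$ by
$$w(a_n+z)=m_nq_{\pi(n)}^{\,z}\qquad(n\in S,\ 0\le z\le R_{\pi(n)}),$$
and $w=W$ elsewhere. Then $0\le w\le W$, and $w\ge2^{-R_{n-1}}m_n$ on $H_n$. Write
$$Th(x)=h(x)+c\sum_yw(y-x)h(y).$$

**Lemma 5.1** *Let $S$ be well-founded. If*
$$|h(x)|\le c\sum_yw(y-x)|h(y)|<\infty\quad\text{for all }x\in\mathbb Z,\tag{5.6}$$
*then $h=0$.*

*Proof.* Call $s$ a child of $n$ if $s\in S$ and $\pi(s)=n$. For $n\in S$, let $J_n$ be the union of $H_n$ and of the $H_s$ with $s$ a child of $n$. Put
$$u_n=\sum_{x\in H_n}W(x)|h(x)|,\qquad K_n(y)=c\sum_{x\in H_n}W(x)w(y-x).$$
By (5.6), $u_n\le\sum_yK_n(y)|h(y)|$. By (5.2), $\sum_nK_n\le W/4$. The key estimate is
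$$\sum_{n\in S:\ y\notin J_n}K_n(y)\le w(y)\qquad\text{for all }y.\tag{5.7}$$

If $y$ lies in no $H_s$ with $s\in S$, then $w(y)=W(y)$ and (5.7) is clear. Otherwise write $y=a_s+z\in H_s$ and $t=\pi(s)$. The sum then runs over $n\in S\setminus\{s,t\}$. Since $2c\|W\|\le1$, it is enough to show that $w(y-x)\le2w(y)$ for every $x$ in such an $H_n$. There are three cases.

- If $n>s$, then $x>y$ and $w(y-x)=0$.
- If $n<s$ and $x>z$, then $x\le R_{s-1}$, so $a_s/2\le y-x<a_s$. By (5.3), $w(y-x)\le2^{-R_{s-1}}m_s\le w(y)$.
- If $n<s$ and $x\le z$, then $a_n\le R_t$, so $n\le t$. As $n\ne t$, we get $x\le R_{t-1}$. Moreover $y-x\in H_s$, so $w(y-x)=q_t^{-x}w(y)\le2w(y)$.

This proves (5.7). The numbers $e_n=\sum_{y\notin J_n}K_n(y)|h(y)|$ therefore satisfy $\sum_{n\in S}e_n\le\sum_yw(y)|h(y)|<\infty$. Using $K_n\le W/4$ on $J_n$ gives $u_n\le e_n+\frac14u_n+\frac14\sum_su_s$, where $s$ runs over the children of $n$. As $u_n$ is finite,
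$$u_n\le2e_n+\tfrac12\sum_{s\text{ child of }n}u_s.\tag{5.8}$$

Let $S_0(n)=\{n\}$, and let $S_{d+1}(n)$ be the set of children of elements of $S_d(n)$. Define
$$v_n=2\sum_{d\ge0}2^{-d}\sum_{s\in S_d(n)}e_s .$$
For given $s$ and $d$, at most one $n$ has $s\in S_d(n)$. Hence $\sum_nv_n\le4\sum_ne_n<\infty$. The $v_n$ satisfy (5.8) with equality. So if $u_n>v_n$, some child $s$ of $n$ has $u_s>v_s$, and repeating the argument produces a chain in $S$. Thus $u_n\le v_n$ for all $n\in S$, and
$$U:=\sum_yW(y)|h(y)|\le\sum_yw(y)|h(y)|+\sum_{n\in S}u_n<\infty .$$

Multiply (5.6) by $W(x)$ and sum over $x$. By (5.2), $U\le U/4$, so $U=0$. Then (5.6) gives $h(0)=0$. The hypothesis is invariant under translation of $h$, so $h=0$. ∎

Given a chain $n_0,n_1,\dots$, define two nondecreasing functions of a real variable by
$$\Gamma(x)=1+\sum_{j:\ a_{n_j}<4x}B_{n_j},\qquad\Lambda(x)=1+\sum_{t\ge1:\ R_t<2x}B_t .$$
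Both equal $1$ for $x\le0$. Each sum is at most twice its last term, so (5.1) gives
$$\Gamma(x)\le3\Phi(x/2),\qquad\Lambda(2x)\le3\Phi(x/2)\qquad(x\ge0).\tag{5.9}$$

**Lemma 5.2** *If $S$ contains the chain $n_0,n_1,\dots$, there are $h\not\equiv0$ and $C<\infty$ such that $Th=0$ and $T|h|(x)\le C(\Gamma(x)+\Lambda(-x))$ for all $x\in\mathbb Z$.*

*Proof.* We construct functions $g_j$ supported in $I_{n_j}$ with $\|g_j\|\le B_{n_j}$, and write $r_j=(Tg_j)1_{(a_{n_j}/2,\infty)}$. Let $g_0$ be the indicator of $\{a_{n_0}\}$.

Let $j\ge1$, $n=n_j$ and $t=n_{j-1}=\pi(n)$. The function $r_{j-1}$ is supported in $(a_t/2,2a_t]$ and has norm at most $2B_t$. Set
$$g_j(a_n+y)=\frac{q_tr_{j-1}(y+1)-r_{j-1}(y)}{c\,m_n},\qquad y\in\mathbb Z.$$
This vanishes unless $a_t/2\le y\le2a_t$. So $g_j$ is supported in $H_n\subset I_n$, and
$$\|g_j\|\le4B_t/(c\,m_n)\le B_n.\tag{5.10}$$
The supports are disjoint. Put $g=\sum_jg_j$.

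*The function $g$ is unbounded on $[0,\infty)$.* Let $y$ be the last point of the support of $g_{j-1}$. Then $r_{j-1}(y)=g_{j-1}(y)$, and $r_{j-1}$ vanishes beyond $y$. So $a_n+y$ is the last point of the support of $g_j$, and $|g_j(a_n+y)|=|g_{j-1}(y)|/(c\,m_n)\ge64|g_{j-1}(y)|$.

*Absolute bounds.* For all $x$ we have $T|g_j|(x)\le\|g_j\|\le B_n$. For $x\le a_n/2$, (5.4) and (5.10) give $T|g_j|(x)\le12B_t$. For $-R_t/2\le x\le a_t/4$ and $a_t/2\le y\le2a_t$, we have $a_t/4\le y-x\le R_t$. For such $x$, (5.10) and (5.1) therefore give
$$T|g_j|(x)\le c\,m_nq_t^{a_t/4}\|g_j\|\le4B_tq_t^{a_t/4}\le2^{-t}.$$
Summing these bounds over $j$, with $T|g_0|\le1$, we obtain
$$T|g|(x)\le13\,(\Gamma(x)+\Lambda(-x)).\tag{5.11}$$

*Cancellation.* Let $0\le x\le a_n/2$. Then $Tg_j(x)=c\sum_yw(a_n+y-x)g_j(a_n+y)$. In the nonzero terms with $y\ge x$, the point $a_n+y-x$ lies in $H_n$. These terms add up to
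$$\sum_{y\ge x}q_t^{\,y-x}\big(q_tr_{j-1}(y+1)-r_{j-1}(y)\big)=-r_{j-1}(x).$$
In the nonzero terms with $y<x$, that point lies in $[a_n/2,a_n)$. By (5.3) and (5.10), these terms contribute at most $2^{-n}$ in absolute value. For $x>a_n/2$, we have $Tg_j(x)=r_j(x)$ and $r_{j-1}(x)=0$. Thus
$$|Tg_j(x)-r_j(x)+r_{j-1}(x)|\le2^{-n_j}\qquad\text{for all }x\ge0.$$
By (5.11) we may sum over $j$. For fixed $x$, $r_j(x)=0$ when $j$ is large. Hence $|Tg-Tg_0+r_0|\le1$ on $[0,\infty)$, so $Tg$ is bounded there. With (5.11) for $x<0$, this gives $|Tg(x)|\le C_1\Lambda(-x)$ on $\mathbb Z$.

*Correction.* The function $\Lambda(-x)$ is nonincreasing, and $w$ is carried by the positive integers. So $T-\mathrm{Id}$ has norm at most $c$ on the Banach space with norm $\sup_x|u(x)|/\Lambda(-x)$. Hence this space contains a function $u$ with $Tu=Tg$. Then $h=g-u$ solves $Th=0$ and satisfies the stated bound. It is nonzero because $u$ is bounded on $[0,\infty)$ and $g$ is not. ∎

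**The variables $N_S$.** Let $M=M_S$ have probability mass function proportional to $1_{\{0\}}+c\,w_S$, so that $Eh(x+M)$ is a positive multiple of $Th(x)$. Let $M'$ be an independent copy, and put $N_S=M-M'$.

The characteristic function of $M$ has modulus at least $(1-c)/(1+c)$, so that of $N_S$ is positive. Also $P(N_S=0)\ge(1+c)^{-2}\ge1-\delta$. The moment property follows from $w_S\le W$. If $S$ and $S'$ agree on $\{1,\dots,n\}$, then $\|w_S-w_{S'}\|\le\sum_{x\ge a_{n+1}}W(x)$, which proves continuity.

We now pass to the real line through two facts.

**(i)** *Let $S$ be well-founded and $h:\mathbb R\to\mathbb R$ measurable. If $E|h(x+N_S)|<\infty$ and $Eh(x+N_S)=0$ for almost every $x$, then $h=0$ almost everywhere.*

For almost every $x$, the hypotheses hold at all points of $x+\mathbb Z$. Fix such an $x$, and let $F(l)=Eh(x-l+M)$ for $l\in\mathbb Z$. This expectation converges absolutely because $P(M'=0)>0$. For all $l$, we have $E|F(l+M')|<\infty$ and $EF(l+M')=0$. Lemma 5.1 gives $F=0$. A second application gives $h=0$ on $x+\mathbb Z$.

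**(ii)** *If $S$ contains a chain, there is $h^*:\mathbb R\to\mathbb R$, nonzero on an interval, such that $Eh^*(x+N_S)=0$ and $|h^*(x)|+E|h^*(x+N_S)|\le C\Phi(|x|)$ for all real $x$.*

Take $h$ from Lemma 5.2. By (5.5),
$$E\Lambda(2M')=1+\sum_{t\geq1}B_tP(M'>R_t/4)\le4 .$$
For $x\in\mathbb Z$, (5.9) then yields
$$E|h(x+N_S)|\le C\,E\big[\Gamma(x-M')+\Lambda(M'-x)\big]\le C\big(\Gamma(|x|)+\Lambda(2|x|)+4\big)\le10\,C\,\Phi(|x|/2).$$
By Fubini's theorem, $Eh(x+N_S)=0$. Also $|h(x)|\le E|h(x+N_S)|/(1-\delta)$. The function $h^*(x)=h(\lfloor x\rfloor)$ has the required properties.

**End of the proof.** Let $S$ be well-founded. Suppose that $h(X_0+N_S)$ is integrable with zero conditional mean given $Z$. Since $X_0$ has a positive density, $F(x)=Eh(x+N_S)$ converges absolutely for almost every $x$. Moreover $F(X_0)$ is integrable and $E[F(X_0)\mid Z]=0$. Completeness of $X_0$ gives $F=0$ almost everywhere, and (i) proves part 1.

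If $S$ contains a chain, $h^*(X_0+N_S)$ is integrable by (ii). It has zero mean given $(X_0,Z)$, and it is nonzero with positive probability. This proves part 2. ∎

### 5.2 Theorem 2.2

**Two complete base models.** Let $f_0$ be either the standard normal density or the density proportional to $(1+x^2)^{-r}$, with $r\ge1$ an integer. Suppose that $\int h(x)f_0(x-v)\,dx$ converges absolutely and vanishes for all $v$ in a set of positive Lebesgue measure. I claim that $h=0$ almost everywhere.

In the normal case, this is the uniqueness theorem for the two-sided Laplace transform of $h(x)e^{-x^2/2}$.

In the second case, $\int|h|f_0<\infty$. For $|\mathrm{Im}\,v|<1/2$ we have $|1+(x-v)^2|\ge(1+(x-\mathrm{Re}\,v)^2)/4$. The integral is therefore holomorphic in this strip, and so it vanishes for all real $v$. The density satisfies
$$f_0(x+y)\le2^r(1+x^2)^rf_0(y),\tag{5.12}$$
and its characteristic function is positive and $C^\infty$ outside the origin. A density with these properties generates a complete location family (Mattner, 1992, Theorem 1.1). This proves the claim.

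Hence, under A2′, if $\varepsilon_0$ has density $f_0$ and is independent of $Z$, then $X_0=V+\varepsilon_0$ is complete for $Z$. It also has a positive density.

**Parts 2 and 3.** For part 2, take the second base density with $2r>k+1$, and set $\kappa_j=k$. For part 3, take the normal density and set $\kappa_j=j$. Choose $1\le b_j\uparrow\infty$ with $E[|X_0|^{\kappa_j}1\{|X_0|\ge b_j\}]\le2^{-j}$, and put
$$\Phi_0(x)=\min\Big(\Phi(x),\ 1+\sum_{j\ge1}x^{\kappa_j}1\{x\ge b_j\}\Big).$$
This is an envelope with $E\Phi_0(|X_0|)<\infty$, and $x^{\kappa_j}=o(\Phi_0(x))$ for every $j$. Apply Theorem 2.1 to $\Phi_0$, and let $f_S$ be the density of $\varepsilon_0+N_S$. The map $S\mapsto f_S$ is continuous into $\mathcal D$, and
$$S\in\mathrm{WF}\Rightarrow f_S\in\mathcal C,\qquad S\notin\mathrm{WF}\Rightarrow f_S\notin\mathcal C_\Phi.\tag{5.13}$$

Each $f_S$ is symmetric and $C^\infty$, has a positive characteristic function, and has finite moments of all orders $\kappa_j$. In part 2 it satisfies A6, because (5.12) passes to mixtures of translates. In part 3 it satisfies A4 and A5. So $f_S$ lies in the stated class. If $\mathcal B$ were a $\Phi$-criterion, $\mathrm{WF}=\{S:f_S\in\mathcal B\}$ would be analytic, which is false.

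**Part 1.** The hypotheses of part 2 always hold with $k=0$. By (5.13), $\mathrm{WF}$ is a continuous preimage of $\mathcal C$ and of $\mathcal C_\Phi$. Taking $\Phi(x)=1+x$ gives the same for $\mathcal C_P$. It remains to show that these sets are coanalytic.

Let $L^0$ be the Polish space of measurable functions with convergence in Gaussian measure, and let $h^{(i)}$ denote $h$ truncated at $\pm i$. Since $P^X$ is absolutely continuous, the maps
$$(f,h)\mapsto E|h^{(i)}(X)|,\qquad(f,h)\mapsto E\big|E[h^{(i)}(X)\mid V]\big|$$
are continuous on $\mathcal D\times L^0$. As $i\to\infty$, the first converges to $E|h(X)|$. When that limit is finite, the second converges to $E|E[h(X)\mid Z]|$. So the pairs $(f,h)$ with $h$ integrable that violate (1.1) form a Borel set. Each growth restriction on $h$ defines a countable union of closed subsets of $L^0$. Projecting on $\mathcal D$ shows that the complements of $\mathcal C$, $\mathcal C_P$ and $\mathcal C_\Phi$ are analytic.

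**Part 4.** Take $\varepsilon_0$ normal, take $N_S$ from Theorem 2.1 with $\Phi(x)=1+x$, and let $f_S$ be the density of $\varepsilon_0+N_S$. If $h$ is an unbiased estimator of zero in the location family of $f_S$, the claim above shows that $Eh(x+N_S)=0$ almost everywhere, with absolute convergence. For $S\in\mathrm{WF}$, (i) gives $h=0$ almost everywhere. For $S\notin\mathrm{WF}$, the function $h^*$ of (ii) is a nonzero unbiased estimator of zero. Thus $\mathrm{WF}$ is a continuous preimage of the set in question. ∎

### 5.3 Proposition 2.3

If $\psi(t)=0$, then $h(x)=\cos tx$ violates (1.1). Conversely, suppose that $\psi$ has no real zero, that $|h(x)|\le C(1+|x|)^k$, and that $E[h(X)\mid Z]=0$. The function $v\mapsto\int h(x)f(x-v)\,dx$ is continuous, because translation is continuous in $L^1((1+|x|)^kdx)$. By A2 it vanishes everywhere. The Wiener–Beurling theorem states that the translates of an element of this weighted space span a dense subspace when its Fourier transform has no real zero (see Berger et al., 2024, Theorem 4.1, for the dual form). Hence $h=0$ almost everywhere.

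For part 2, let $p'<\infty$ be the conjugate exponent of $p$. Let $\mathcal Q$ be a countable rational vector space of continuous compactly supported functions that is uniformly dense among such functions. For bounded $\xi$, put $u_\xi(x)=\int f(x-v)\xi(v)\,dP^V(v)$, so that $E[\xi(V)\mid X]=(u_\xi/u_1)(X)$.

A function $h\in L^p(P^X)$ has zero conditional mean if and only if it annihilates $u_\xi/u_1$ for all $\xi\in\mathcal Q$. By the Hahn–Banach theorem, $L^p$-completeness therefore means that for every $\chi\in\mathcal Q$ and $i\ge1$ there is $\xi\in\mathcal Q$ with
$$\int|\chi-u_\xi/u_1|^{p'}u_1\,dx<1/i.$$
The integrand is a Lipschitz function of $(u_\xi,u_1)$ on the cone $|u_\xi|\le\|\xi\|_\infty u_1$, uniformly in $x$. The map $f\mapsto(u_\xi,u_1)$ is continuous into $L^1\times L^1$. So each of these inequalities defines an open subset of $\mathcal D$. ∎

### 5.4 Proposition 2.4

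Use the construction of section 5.1 with $\Phi(x)=e^x$, and let $S^*=\{1,2,\dots\}$. Let $G$ and $G'$ be standard normal, let $M=M_{S^*}$, and let $D_S$ have mass function proportional to $1_{\{0\}}+\sum_{n\notin S}m_n1_{I_n}$. Take these four variables independent, and set
$$\varepsilon=G+M,\qquad Z=V=G'+D_S .$$
The error satisfies A3–A5 and does not depend on $S$. The density of $V$ is positive and $C^\infty$, and it depends continuously on $S$. It is enough to show that $X$ is complete if and only if $S\in\mathrm{WF}$.

Let $S\in\mathrm{WF}$, and let $h(X)$ be integrable with zero conditional mean. Since $V+G$ is complete for $V$, we have $Eh(x+M)=0$ for almost every $x$. Also $E|h(x+D_S+M)|<\infty$ for almost every $x$. By (5.4), and because $M$ and $D_S$ both have an atom at zero,
$$w_{S^*}\le w_S\le w_{S^*}+3\sum_{n\notin S}m_n1_{I_n}\le C\,P(D_S+M=\cdot\,).$$
So for almost every $x$, the restriction of $h$ to $x+\mathbb Z$ satisfies (5.6) with $w=w_S$. Lemma 5.1 gives $h=0$ almost everywhere.

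Now let $S$ contain a chain. Apply Lemma 5.2 to $S^*$ and this chain. The resulting variable $h(\lfloor X\rfloor)$ is not almost surely zero, and it has zero conditional mean provided it is integrable. With $J=\lfloor G+G'\rfloor$,
$$E|h(\lfloor X\rfloor)|\le C\,E\big[\Gamma(2|J|)+\Gamma(2D_S)+\Lambda(|J|)\big].$$
The terms in $J$ are finite by (5.9). If $d\in I_n$ with $n\notin S$, then $8d<a_{n+1}$ and $n$ is not in the chain, so $\Gamma(2d)\le3B_{n-1}$. Hence
$$E\Gamma(2D_S)\le1+3\sum_{n\geq1}m_n(R_{n-1}+1)B_{n-1}<\infty.\qquad∎$$

### 5.5 Proposition 3.1

The solutions of $E[Y-\varphi'(X)\mid Z]=0$ in a linear class containing $\varphi$ are the functions $\varphi+h$, with $h$ in the class and $E[h(X)\mid Z]=0$. Identification is therefore equivalent to (1.1) on that class. Part 1 follows from Proposition 2.3. Part 2 follows from Theorem 2.2, part 2, and (5.13). ∎

### 5.6 Proposition 3.2

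The map $f\mapsto E_f\tau$ is continuous when $\tau$ depends on finitely many observations. By the monotone class theorem, it is Borel for every test. A test as in part 1 would make $\{f:E_f\tau>\alpha\}$ a $\Phi$-criterion on $\mathcal D$. This contradicts Theorem 2.2, part 2, with $k=0$.

For part 2, let $\hat f_n$ be the Gaussian kernel estimator with bandwidth $n^{-1/5}$ computed from $X_i-V_i$, $i\le n$. For every density $f$, it converges to $f$ in $L^1$ almost surely (Devroye, 1983). Let $\tau=1$ if $\hat f_n$ converges in $\mathcal D$ to a density for which $L^p$-completeness holds, and $\tau=0$ otherwise. By Proposition 2.3, $\tau$ is Borel, and it has the required property. ∎
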